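# Unbounded Design Densities Can Cost a Power of log n in Estimating and Identifying Additive Components

Claude

*Autonomous unpublished manuscript*

**Summary.** The components of an additive model can be estimated at the one-dimensional rate, and classified as zero, linear or nonlinear, when the covariates have a continuous joint density with marginals bounded above and below. We study what happens if continuity is replaced by membership in $L^\rho$, $2\le\rho<\infty$. For $p\ge3$ covariates and Hölder smoothness $d>1/2$, we prove that the rate deteriorates by at most an explicit power of $\log n$. The power depends on $d$, $\rho$, $p$ and the number of exact additive relations among the covariates. With normal errors, we construct designs on which every procedure suffers a logarithmic loss. The two bounds agree up to constants when $d\le1$. When $1<d\le p-1$, they agree up to a power of $\log\log n$ along a sequence of sample sizes. No moment condition on the joint density restores the one-dimensional rate. The upper bound rests on a structure theorem: all additive relations are linear combinations of finitely many integer-valued ones, which have at least exponentially decaying tails.

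**Key words:** Additive model; Concurvity; Diophantine approximation; Minimax lower bound; Partially linear structure.

## 1. Introduction

A main attraction of the additive model is that a component of smoothness $d$ can be estimated at the rate $n^{-d/(2d+1)}$, whatever the number of covariates (Stone, 1985). Lian, Chen, and Yang (2012) showed that a spline estimator with two SCAD penalties keeps this rate while also finding the zero and the linear components. Related procedures are due to Zhang, Cheng, and Liu (2011) and Huang, Wei, and Ma (2012).

Such results need a condition on the design. Stone (1985) and, recently, Ferrere, Gamboa, and Loubes (2026) bound the joint density above and away from zero. Wahl (2014) requires a positive angle between the component spaces. Lian et al. (2012) bound only the marginal densities from below, but take the joint density to be continuous on the closed cube. Each of these conditions excludes concurvity, that is, a nontrivial identity $\sum_jg_j(X_j)=\text{constant}$ (Buja, Hastie, and Tibshirani, 1989).

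Continuity looks like a technical convenience. Indeed, the simulations of Lian et al. use a Gaussian copula, whose density is unbounded. One might therefore expect their conclusions to hold whenever the joint density has enough moments.

We show that this expectation is false, and measure the failure. Let $p\ge3$, let the joint density lie in $L^\rho$ with $2\le\rho<\infty$, and let the marginals be bounded above and below. Write $r$ for the number of linearly independent additive relations. For $d>1/2$, components can be estimated, and their nonlinearity detected, at the rate

$$a_n=n^{-\frac d{2d+1}}(\log n)^{\nu\frac{\max(d+1,\,2d)}{2d+1}},\qquad \nu=\theta\,(r-1)_+,\qquad \theta=\frac{\log(p-1)}{\log\{(p-1)(\rho-1)\}}. \tag{1}$$

For $r\ge2$ and $1/2<d\le p-1$, the exponent of $\log n$ cannot be lowered, even if the design density is known. For every $p\ge 3$ this includes the range $1/2<d\le2$ covered by the theory of Lian et al. for cubic splines. When $\rho>2$ and $r\ge2$, the exponent strictly increases with $p$.

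The cause is arithmetic. Additive relations are forced to live on a lattice. An irrational combination of two integer-valued relations can nevertheless be continuous, and is then hard to tell from a smooth signal. The moment condition limits how quickly new lattice points can appear, and this determines the logarithm.

Section 2 gives the estimator and the theorems. Section 3 constructs the unfavourable designs. All proofs are in the Appendix.

## 2. Methodology

### 2.1 Model and Concurvity

We observe independent copies $(Y_i,\mathbf X_i)$, $i=1,\dots,n$, of

$$Y=F(\mathbf X)+\epsilon,\qquad F(\mathbf x)=\mu+\sum_{j=1}^pf_j(x_j),\qquad \int_0^1f_j=0,$$

where $\mathbf X=(X_1,\dots,X_p)$ has density $\pi$ on $[0,1]^p$. Unless stated otherwise $p\ge3$, and we put $m=p-1$. We write $\|\cdot\|$ for the norm of $L^2[0,1]$, $|z|$ for the maximum norm of a vector, and $\mathcal L$ for the space of functions $c_0+c_1x$.

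Let $d_0$ be the largest integer strictly below $d$. The Hölder norm $\|f\|_{C^d}$ is the maximum of $\sup|f^{(i)}|$, $0\le i\le d_0$, and the Hölder seminorm of $f^{(d_0)}$ of order $d-d_0$.

A *relation* is a tuple $(g_1,\dots,g_p)$ of square integrable functions with $\int g_j=0$ such that $\sum_jg_j(X_j)$ is almost surely constant. The relations form a linear space $\mathcal N$. We call $r=\dim\mathcal N$ the *concurvity dimension*.

### 2.2 Estimator

Let $\mathcal F$ be the set of additive $F$ with $|\mu|\le1$ and $\|f_j\|_{C^d}\le1$ for all $j$. Other radii follow by rescaling $Y$. We use minimax linear weights, as in Sacks and Ylvisaker (1978) and Donoho (1994). For each $j$ and $x$, let $\hat v_j(x)\in\mathbb R^n$ minimize the strictly convex function

$$J_{j,x}(v)=\sup_{F\in\mathcal F}\Big\{\sum_iv_iF(\mathbf X_i)-f_j(x)\Big\}^2+\sigma^2\sum_iv_i^2,$$

where $\sigma^2$ is the error variance. Put

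$$\tilde f_j(x)=\sum_i\hat v_{ji}(x)Y_i,\qquad \hat R^2=\max_j\int_0^1J_{j,x}\{\hat v_j(x)\}\,dx.$$

Fix $\tau\ge1$. Component $j$ is declared zero if $\|\tilde f_j\|\le\tau\hat R$. Otherwise it is declared linear if $\operatorname{dist}(\tilde f_j,\mathcal L)\le\tau\hat R$, and nonlinear if not. The procedure does not use $\pi$, $\rho$ or $r$.

### 2.3 Asymptotic Results

We use the following assumptions.

- **(B1)** The marginal densities lie between $b$ and $1/b$ for some $b>0$, and $\int\pi^\rho<\infty$ for some $\rho\in[2,\infty)$.
- **(B2)** The errors are independent of the covariates, with mean zero and variance $\sigma^2\in(0,\infty)$.
- **(B3)** $F\in\mathcal F$ and $d>1/2$.

The first theorem describes the relations that (B1) permits. Part (a) is classical (Breiman and Friedman, 1985; Bickel et al., 1993, Appendix A.4). Part (b) is the new ingredient.

**Theorem 1.** *Assume (B1).*

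*(a) We have $r<\infty$, and there is $c>0$ such that, for all square integrable $f_j$ with $\int f_j=0$,*

$$\operatorname{Var}\sum_jf_j(X_j)\ge c\min_{g\in\mathcal N}\sum_j\|f_j-g_j\|^2 .$$

*(b) If $r\ge1$, there are maps $Z_j:[0,1]\to\mathbb Z^r$ with $\sum_jZ_j(X_j)=0$ almost surely and, for some $c,C>0$,*

$$\operatorname{Leb}\{|Z_j|\ge u\}\le C\exp(-cu^{1/\theta}),\qquad u\ge0. \tag{2}$$

*With $\bar Z_j=Z_j-\int Z_j$, the map $\lambda\mapsto(\lambda^T\bar Z_1,\dots,\lambda^T\bar Z_p)$ is a bijection from $\mathbb R^r$ onto $\mathcal N$.*

**Theorem 2 (Upper Bound).** *Assume (B1)–(B3), and define $a_n$ by (1). There is $C$, depending only on $\pi,\rho,d,\sigma$, such that for $n\ge3$ and all $F\in\mathcal F$,*

$$E\|\tilde f_j-f_j\|^2\le Ca_n^2,\qquad 1\le j\le p .$$

*Moreover, with probability at least $1-(p+1)/\tau^2$, the following are all classified correctly: the zero components, the linear components with $\|f_j\|>C\tau^2a_n$, and the components with $\operatorname{dist}(f_j,\mathcal L)>C\tau^2a_n$.*

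For the converse, we measure how much nonlinearity a design can hide:

$$b_n(\pi)=\max\Big\{\min_j\operatorname{dist}(f_j,\mathcal L):\ F\in\mathcal F,\ EF(\mathbf X)^2\le\frac{\sigma^2}{8n}\Big\}.$$

**Proposition 1.** *Let the errors be $N(0,\sigma^2)$ and independent of the covariates. The following hold even if $\pi$ is known.*

*(a) Every estimator satisfies $P\{\|\hat f_1-f_1\|\ge b_n(\pi)/2\}\ge3/8$ for some $F\in\mathcal F$.*

*(b) There is $F\in\mathcal F$, with all components at distance at least $b_n(\pi)$ from $\mathcal L$, such that the two error probabilities of any test between $0$ and $F$ sum to at least $3/4$.*

*(c) If $s_n>0$ and $\limsup b_n(\pi)/s_n=\infty$, then for every sequence of estimators there is a fixed $F\in\mathcal F$ for which $\|\hat f_1-f_1\|$ is not $O_p(s_n)$.*

**Theorem 3 (Lower Bounds).** *Let $p\ge3$, $2\le\rho<\infty$, $r\ge2$ and $d>1/2$. In each part below, the design has uniform marginals and does not depend on $n$.*

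*(a) There are a density $\pi\in L^\rho$ of concurvity dimension $r$ and $c>0$ such that, for all large $n$,*

$$b_n(\pi)\ge c\,n^{-\frac d{2d+1}}(\log n)^{\nu\frac{d+1}{2d+1}}.$$

*(b) If $d>1$, there are a density $\pi\in L^\rho$ of concurvity dimension $r$ and $C<\infty$ such that, for infinitely many $n$,*

$$b_n(\pi)\ge n^{-\frac d{2d+1}}(\log n)^{\nu\frac{2d-(d/m-1)_+}{2d+1}}(\log\log n)^{-C}.$$

*(c) For every nondecreasing $\Phi:[0,\infty)\to[0,\infty)$ there is a density $\pi$ with $E\Phi\{\pi(\mathbf X)\}<\infty$ and $n^{d/(2d+1)}b_n(\pi)\to\infty$.*

Thus, for $d\le1$, $a_n$ is the exact minimax rate on the design of part (a). For $1<d\le p-1$, part (b) shows that the exponent in (1) is the smallest one valid for all designs with the given $p$, $\rho$ and $r$.

*Remark 1.* The loss requires three things together: $r\ge2$, an unbounded density, and $p\ge3$. The first is visible in (1). If instead $\pi$ is bounded, or $p=2$, then under (B1) the $Z_j$ take finitely many values, and the proof of Theorem 2 gives no logarithm. The details follow that proof.

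*Remark 2.* If $\pi$ is continuous with positive marginals, every relation is locally constant, so $r=0$. Hence there is no conflict with the theorems of Lian et al. (2012). Our bounds do limit their uniformity. For fixed $n$, convolve a density from Theorem 3 with a narrow, smooth, positive periodic kernel. The result is smooth and strictly positive, has uniform marginals, and has no larger $L^\rho$ norm. The value of $EF(\mathbf X)^2$ changes arbitrarily little. So the lower bounds for estimation and testing also apply to the worst case over smooth positive densities in a sufficiently large $L^\rho$ ball.

## 3. Examples

### 3.1 Designs Built from Lattice Points

Fix $r\ge2$. Put $\xi=(1,2^{1/r},\dots,2^{(r-1)/r})^T$, $H=2\sum_i\xi_i$, and

$$B_k=\{z\in\mathbb Z^r:|z|\le m^k,\ |\xi^Tz|\le H\}.$$

Then $B_0=\{-1,0,1\}^r$. We call $\xi^Tz$ the *value* of $z$. Distinct points have distinct values, because $t^r-2$ is irreducible over $\mathbb Q$. Put $\beta=m(\rho-1)\ge2$, so that $m=\beta^\theta$, and define the decreasing sequence

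$$\varepsilon_l=\exp\{-A(3\beta^l-l-2)\},\qquad A=(r+3)\log m,\qquad l\ge0. \tag{3}$$

A *system* is a set $\mathcal A$ with $B_0\subset\mathcal A\subset\mathbb Z^r$ and all values in $[-H,H]$, together with the following data.

- Points of $B_0$ have generation $0$ and weight $1$.
- Every other $z\in\mathcal A$ has a generation $l\ge1$, a weight $w(z)\in(0,\varepsilon_l]$, and parents $z_1,\dots,z_m\in\mathcal A$ with $z+z_1+\dots+z_m=0$. Each parent has generation below $l$ and weight at least $\varepsilon_{l-1}$.

Put mass $1$ on every tuple in $B_0^p$ that sums to zero. For each $z\in\mathcal A\setminus B_0$, put mass $w(z)$ on each of the $p$ cyclic shifts of $(z,z_1,\dots,z_m)$. Divide by the total mass $D$, which is finite, and let $(V_1,\dots,V_p)$ have the resulting law. The $V_j$ are identically distributed and sum to zero.

Let $G$ be the quantile function of $\xi^TV_1$. It equals $\xi^Tz$ on an interval $I(z)$ of length $P(V_1=z)\ge w(z)/D$. Given the $V_j$, draw the $X_j$ independently and uniformly from $I(V_j)$. Each $X_j$ is then uniform on $[0,1]$, and

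$$G(X_1)+\dots+G(X_p)=0\quad\text{almost surely}. \tag{4}$$

**Lemma 1.** *The design of any system has a density in $L^\rho$ and concurvity dimension $r$.*

A *rounding* of a real vector is obtained by rounding each coordinate up or down. Every integer vector $z$ is a sum of $m$ roundings of $z/m$. If $z\in B_k$ and $k\ge1$, these lie in $B_{k-1}$, because $H/m+\sum_i\xi_i\le H$.

We may therefore take $\mathcal A=\bigcup_kB_k$, giving the points of $B_k\setminus B_{k-1}$ generation $k$ and weight $\varepsilon_k$. This *full system* proves Theorem 3(a). Part (b) uses a sparser system.

### 3.2 Size of the Loss

The simplest case has three covariates, a square integrable density and two relations. For Lipschitz components, the minimax rate on the full system is exactly $n^{-1/3}(\log n)^{2/3}$. Table 1 treats $d=2$. For general $r\ge2$, its entries are multiplied by $r-1$.

**Table 1.** *Smallest $\kappa$ such that the rate $n^{-2/5}(\log n)^\kappa$ is attainable on every design satisfying (B1) with $r=2$, for $d=2$*

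| | $p=3$ | $p=5$ | $p=9$ |
|---|---|---|---|
| $\rho=2$ | 4/5 | 4/5 | 4/5 |
| $\rho=3$ | 2/5 | 8/15 | 3/5 |
| $\rho=5$ | 4/15 | 2/5 | 12/25 |

## 4. Conclusion

Continuity of the joint density in Lian et al. (2012) cannot be replaced by a moment condition without losing the one-dimensional rate. With a square integrable density and marginals bounded above and below, the loss is at most a power of $\log n$. We have found the worst power for $1/2<d\le p-1$.

The closest earlier work known to us is that of Wahl (2014), who also allows unbounded densities and obtains the one-dimensional rate under an angle condition. Our results describe what happens when that angle is zero. Buja et al. (1989) introduced the concurvity space in their study of backfitting. Several tools in the proofs are borrowed. The passage from a modulus of continuity to linear weights is from Donoho (1994), and the comparison of sample weights with population weights follows Hirshberg and Wager (2021). Lemma 2 below is a standard Diophantine argument (Cassels, 1957).

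Some questions remain. For $d>p-1$ our exponents differ, the lower being more than three quarters of the upper. For $d>1$ the stronger lower bound is proved only along a subsequence. The constant in Theorem 2 depends on the design, and the estimator uses $d$, $\sigma$ and the Hölder radius. We do not claim that the doubly penalized spline estimator attains (1).

## References

Bickel, P. J., Klaassen, C. A. J., Ritov, Y., and Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press.

Breiman, L. and Friedman, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. *Journal of the American Statistical Association* **80**, 580–598.

Buja, A., Hastie, T., and Tibshirani, R. (1989). Linear smoothers and additive models. *Annals of Statistics* **17**, 453–510.

Cassels, J. W. S. (1957). *An Introduction to Diophantine Approximation*. Cambridge University Press.

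Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* **22**, 238–270.

Ferrere, B., Gamboa, F., and Loubes, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics* **49**, 3206–3227.

Huang, J., Wei, F., and Ma, S. (2012). Semiparametric regression pursuit. *Statistica Sinica* **22**, 1403–1426.

Lian, H., Chen, X., and Yang, J.-Y. (2012). Identification of partially linear structure in additive models with an application to gene expression prediction from sequences. *Biometrics* **68**, 437–445.

Sacks, J. and Ylvisaker, D. (1978). Linear estimation for approximately linear models. *Annals of Statistics* **6**, 1122–1137.

Stone, C. J. (1985). Additive regression and other nonparametric models. *Annals of Statistics* **13**, 689–705.

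Wahl, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.

Zhang, H. H., Cheng, G., and Liu, Y. (2011). Linear or nonlinear? Automatic structure discovery for partially linear models. *Journal of the American Statistical Association* **106**, 1099–1112.

## Appendix

The positive constants $c$ and $C$ may change from line to line. They never depend on $n$, $F$ or $x$.

**Proof of Theorem 1.** *Part (a).* Consider the quadratic form $\operatorname{Var}\sum_jf_j(X_j)$. Its diagonal part $\sum_j\operatorname{Var}f_j(X_j)$ lies between $b$ and $1/b$ times $\sum_j\|f_j\|^2$. Its off-diagonal part has kernels $\pi_{jk}-\pi_j\pi_k$, where subscripts denote marginal densities. These kernels are square integrable. The associated nonnegative operator is thus invertible plus compact. It has a finite-dimensional kernel and closed range, which proves (a).

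We prove (b) in four steps.

*Step 1: relations are discrete.* Stack a basis of $\mathcal N$ into maps $U_j:[0,1]\to\mathbb R^r$, so that $\sum_jU_j(X_j)$ equals a constant vector almost surely. Call $u$ an atom of $U_j$ if $\operatorname{Leb}\{U_j=u\}>0$.

Consider the set of $\mathbf x$ at which the sum equals that constant but $U_j(x_j)$ is not an atom. Each of its sections in the direction $x_j$ is null, so the set is null. Hence $U_j(X_j)$ is almost surely one of the countably many atoms of $U_j$. By (B1), the same holds Lebesgue almost everywhere.

Some tuple of atoms has positive probability. After subtracting it, $\sum_jU_j(X_j)=0$ and $0$ is an atom of every $U_j$.

*Step 2: the atoms lie in a finitely generated group.* Choose finitely many atoms such that each $U_j$ takes one of them outside a set of measure at most $\eta$. Let $\Gamma$ be the additive group they generate. Put $E_j=\{U_j\notin\Gamma\}$ and $s=\max_j\operatorname{Leb}(E_j)\le\eta$.

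A sum that vanishes cannot have exactly one term outside $\Gamma$. For $j$ attaining the maximum, the Cauchy–Schwarz inequality therefore gives

$$bs\le\sum_{k\ne j}P(X_j\in E_j,X_k\in E_k)\le ms\Big(\sup_{\operatorname{Leb}(E)\le\eta}\int_E\pi^2\Big)^{1/2}.$$

For small $\eta$ this forces $s=0$. The group $\Gamma$ is finitely generated and torsion free, so it is isomorphic to some $\mathbb Z^{r'}$. Let $Z_j$ be the image of $U_j$. Then $\sum_jZ_j(X_j)=0$, and the atoms of the $Z_j$ together generate $\mathbb Z^{r'}$.

*Step 3: tails.* For integers $u\ge0$, put $T_j(u)=\operatorname{Leb}\{|Z_j|\ge u\}$ and $T=\max_jT_j$. Let $Q_j(u)$ be the Lebesgue measure of $\{\sum_{k\ne j}|Z_k(x_k)|\ge u\}$ in $[0,1]^m$. Since $|Z_j(X_j)|\le\sum_{k\neq j}|Z_k(X_k)|$, Hölder's inequality gives

$$bT_j(u)\le\Big(\int_{|Z_j(x_j)|\ge u}\pi^\rho\Big)^{1/\rho}\{T_j(u)Q_j(u)\}^{1-1/\rho}.$$

Hence

$$T(u)\le e(u)\max_jQ_j(u)^{\rho-1},\qquad\text{where } e(u)\to0 \text{ as } u\to\infty. \tag{A.1}$$

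We use this inequality twice. First, $Q_j(u)^{\rho-1}\le Q_j(u)\le mT(\lceil u/m\rceil)$. So $t(u)=(1+u)^2T(u)$ satisfies $t(u)\le m^3e(u)\,t(\lceil u/m\rceil)$. By induction, $K_0=\sup_ut(u)$ is finite.

Second, $Q_j(u)\le mT(u)+\Sigma(u)$, where

$$\Sigma(u)=\sum\Big\{\prod_{i=1}^mT(v_i):\ v_i\in\{0,\dots,u-1\},\ \sum_iv_i=u\Big\}.$$

Since $T(u)^{\rho-1}\le T(u)$, the term $mT(u)$ can be absorbed into the left side of (A.1). For all large $u$,

$$T(u)\le2^\rho e(u)\Sigma(u)^{\rho-1}. \tag{A.2}$$

We prove by induction that $T(u)\le2K_0(1+u)^{-2}\exp(-c_1u^{1/\theta})$ for some $c_1>0$. As $\theta\le1$, convexity gives

$$\sum_iv_i^{1/\theta}\ge m^{1-1/\theta}u^{1/\theta}=u^{1/\theta}/(\rho-1).$$

Also $\sum_v\prod_i(1+v_i)^{-2}\le C(1+u)^{-2}$, because some $v_i$ is at least $u/m$. If the bound holds below $u$, then (A.2) yields

$$T(u)\le Ce(u)(1+u)^{-2}\exp(-c_1u^{1/\theta}),$$

with $C$ independent of $c_1$. Choose $u_0$ such that (A.2) holds and $Ce(u)\le2K_0$ for $u>u_0$. Then choose $c_1$ with $\exp(-c_1u_0^{1/\theta})\ge1/2$, which covers $u\le u_0$. This proves (2).

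*Step 4: rank.* By (2), every $\lambda\in\mathbb R^{r'}$ defines a relation $(\lambda^T\bar Z_j)_j$. If this relation is zero, each $\lambda^TZ_j$ is constant. The constant is $0$, since $0$ is an atom. As the atoms generate $\mathbb Z^{r'}$, we get $\lambda=0$. Every relation arises in this way, since the $U_j$ are images of the $Z_j$ under one linear map. Hence $r'=r$. ∎

**Proof of Theorem 2.** Let $\|f\|_{C^d}\le1$, and let $\Lambda\subset[0,1]$ be an interval of length $\ell$. On $\Lambda$, the function $f$ is within $\ell^d$ of its Taylor polynomial at any $x\in\Lambda$. Equivalence of norms on polynomials gives

$$|f(x)|\le C\Big\{\ell^d+\Big(\ell^{-1}\int_\Lambda f^2\Big)^{1/2}\Big\},\qquad \ell|f'(x)|\le C(\ell^d+\operatorname{osc}_\Lambda f), \tag{A.3}$$

where osc denotes maximum minus minimum, and the second bound is for $d>1$. Put $\gamma=\max(1,1/d)$.

*Step 1: a smooth function crosses some range slowly.* Suppose also that $\int f=0$ and $\|f\|=a>0$, so that $a\le1$ and $\operatorname{osc}_{[0,1]}f\ge a$. We claim that there is an interval $I$ of length $a$ such that every subinterval $I'\subset I$ of length $s$ satisfies

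$$\operatorname{Leb}\{f\in I'\}\ge c\,a^{1/d}(s/a)^\gamma. \tag{A.4}$$

For $d\le1$, take any such $I$ in the range of $f$. Crossing $I'$ takes length at least $s^{1/d}$.

For $d>1$, consider windows of length $\ell=1/\lceil a^{-1/d}\rceil$. Some window has $\ell^{-1}\int_\Lambda f^2\le a^2$. By (A.3), its oscillation is at most $C_0a$, for a constant $C_0\ge1$. Now slide the window. Either some window has oscillation exactly $C_0a$, or all windows have less. On that window in the first case, and on $[0,1]$ in the second, the oscillation is at least $a$ and $|f'|\le Ca/\ell$. This proves (A.4).

*Step 2: the relation closest to a hidden signal is small.* Let $F\in\mathcal F$ with $EF(\mathbf X)^2\le1/n$. By Theorem 1 there are $g_j=\lambda^T\bar Z_j$ with $\|f_j-g_j\|\le C_1n^{-1/2}$. If $r=0$, we take $g_j=0$ and omit this step. We show that $|\lambda|\le Ca_n$.

The norm $\max_j\|g_j\|$ is equivalent to $|\lambda|$. Suppose that the maximum is attained at $j=1$. We may assume that it exceeds $2C_1n^{-1/2}$. Then $a=\|f_1\|$ is comparable to $|\lambda|$.

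Take $I$ from Step 1 for $f_1$. By (2), the set $E=\{|Z_1|>W\}$ has measure at most $1/n$ when $W=C(\log n)^\theta$. Outside $E$, the function $g_1$ takes at most $CW^{r-1}$ values in $I$. To see this, fix all coordinates of $Z_1$ except one with the largest $|\lambda_i|$. At most $a/|\lambda|+1\le C$ choices remain.

Let $N\asymp(\log n)^\nu$ be an integer at least twice this bound, and cut $I$ into $N$ equal pieces. At least $N/2$ pieces have none of these values in their interior. If $x\notin E$ and $f_1(x)$ lies in the middle half of such a piece, then $|f_1(x)-g_1(x)|\ge a/(4N)$. By (A.4),

$$\frac{C_1^2}n\ge\Big(\frac a{4N}\Big)^2\Big(c\,a^{1/d}N^{1-\gamma}-\frac1n\Big).$$

Thus $a^{2+1/d}\le CN^{1+\gamma}/n$. Since $d(1+\gamma)=\max(d+1,2d)$, this says $a\le Ca_n$.

*Step 3: a pointwise modulus.* Partition $[0,1]$ into cells of length $h=1/\lceil n^{1/(2d+1)}\rceil$, and let $\Lambda(x)$ be the cell containing $x$. By (A.3) and Step 2, every $F\in\mathcal F$ with $EF(\mathbf X)^2\le1/n$ satisfies

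$$f_j(x)^2\le\Omega_j(x)^2:=C\Big\{h^{2d}+\frac1{nh}+\frac{a_n^2}h\int_{\Lambda(x)}|\bar Z_j|^2\Big\}.$$

The last term is absent if $r=0$. Note that $\int\Omega_j^2\le Ca_n^2$.

*Step 4: weights.* Fix $j$ and $x$. Write $\Omega=\Omega_j(x)$, and $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$. By scaling, $f_j(x)\le\Omega+\sqrt n\,\Omega\|F\|_\pi$ for all $F\in\mathcal F$. Apply the minimax theorem to $f_j(x)-E\varphi F$, with $F$ in the convex symmetric set $\mathcal F$ and $\varphi$ in a weakly compact ball of $L^2(\pi)$. We obtain $\varphi$ with

$$\|\varphi\|_\pi\le\sqrt n\,\Omega,\qquad\sup_{F\in\mathcal F}|f_j(x)-E\varphi(\mathbf X)F(\mathbf X)|\le\Omega .$$

Take $v_i=\varphi(\mathbf X_i)/n$, so that $E\sum_iv_i^2\le\Omega^2$. Let $P_n$ be the empirical law of the covariates and $P$ their true law.

Expand each component of $F$ in the orthonormal Haar functions $\psi_{lk}$. The squared coefficients at level $l$ sum to at most $C2^{-2l\min(d,1)}$. Since $\sum_k\psi_{lk}^2=2^l$, we also have $\sum_kE\{(P_n-P)(\varphi\psi_{lk})\}^2\le2^l\Omega^2$. The Cauchy–Schwarz and Minkowski inequalities give

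$$\Big[E\sup_{F\in\mathcal F}\{(P_n-P)(\varphi F)\}^2\Big]^{1/2}\le\Omega+C\Omega\sum_{l\ge0}2^{-l\{\min(d,1)-1/2\}}\le C\Omega,$$

because $d>1/2$. Hence $EJ_{j,x}\{\hat v_j(x)\}\le EJ_{j,x}(v)\le C\Omega^2$, and so $E\hat R^2\le Ca_n^2$.

Given the covariates, the mean of $\|\tilde f_j-f_j\|^2$ is at most $\hat R^2$. This proves the risk bound. By Markov's inequality, with probability at least $1-(p+1)/\tau^2$ we have $\hat R\le C\tau a_n$ and $\|\tilde f_j-f_j\|\le\tau\hat R$ for all $j$. The classification claims follow from the triangle inequality. ∎

*Details for Remark 1.* If $p=2$, then $\Sigma(u)$ is an empty sum, so (A.2) shows that the $Z_j$ are bounded. If $\pi$ is bounded, each atom $z$ of $Z_j$ satisfies $b\le(\sup\pi)\operatorname{Leb}\{\sum_{k\ne j}Z_k(x_k)=-z\}$, so there are at most $(\sup\pi)/b$ atoms. In both cases $N$ in Step 2 can be taken constant.

**Proof of Proposition 1.** Let $F_n$ attain $b_n(\pi)$, which is possible because $\mathcal F$ is compact in the supremum norm. For any $F$ and $0<\eta\le1$, the Kullback–Leibler divergence between the sample laws under $F$ and $F+\eta F_n$ is at most $1/16$. By Pinsker's inequality, their total variation distance is less than $1/4$. Taking $F=0$ and $\eta=1$ gives (a) and (b).

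For (c), regard $\mathcal F$ as the unit ball of a Banach space with norm $\max(|\mu|,\max_j\|f_j\|_{C^d})$. The sets

$$\mathcal F_K=\{F\in\mathcal F:\ P_F(\|\hat f_1-f_1\|\le Ks_n)\ge3/4\text{ for all }n\ge K\},\qquad K=1,2,\dots,$$

are closed, because for fixed $n$ the sample law is continuous in $F$ in total variation. If the error were $O_p(s_n)$ for every $F$, these sets would cover $\mathcal F$. By Baire's theorem, some $\mathcal F_K$ would then contain a closed ball, with centre $F$ and radius $\eta$, say.

For $n\ge K$, the events in the definition for $F$ and for $F+\eta F_n$ have $P_F$-probabilities at least $3/4$ and $1/2$. They therefore intersect. This gives $\eta b_n(\pi)\le2Ks_n$ for all $n\ge K$, a contradiction. ∎

**Proof of Lemma 1.** By induction, a point of generation $l$ has $|z|\le m^l$. So there are at most $(3m^l)^r$ such points. From (3) and $\beta\ge2$, for $l\ge1$,

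$$\varepsilon_l\le\varepsilon_l/\varepsilon_{l-1}^\beta\le e^{-Al},\qquad A\beta^l\le\log(1/\varepsilon_l)\le3A\beta^l .$$

In particular $D<\infty$ and $E|V_1|^2<\infty$.

A tuple attached to $z\notin B_0$ has $z$ as its unique entry of highest generation. These tuples are therefore all distinct. On the corresponding boxes, if $z$ has generation $l$,

$$\pi=\frac{w(z)/D}{P(V_1=z)\prod_iP(V_1=z_i)}\le(D/\varepsilon_{l-1})^m .$$

On the boxes from $B_0^p$ we have $\pi\le D^m$. For nonnegative nondecreasing $\Phi$, it follows that

$$E\Phi\{\pi(\mathbf X)\}\le\Phi(D^m)+\sum_{l\ge1}p(3m^l)^r\varepsilon_l\,\Phi\{(D/\varepsilon_{l-1})^m\}. \tag{A.5}$$

Taking $\Phi(u)=u^{\rho-1}$ gives $\int\pi^\rho\le C+C\sum_lm^{lr}e^{-Al}<\infty$.

Now let $(g_j)$ be a relation. Each $I(z)$ occurs, in each coordinate, as a side of a box of positive density. So $g_j$ is almost everywhere constant on $I(z)$. Write $g_j(z)$ for this constant, and shift so that $g_j(0)=0$.

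The tuples in $B_0^p$ give $g_i(z)=-g_j(-z)$ for $i\ne j$ and $z\in B_0$. Since $p\ge3$, all $g_j$ agree on $B_0$ with one odd function $g$. The same tuples give $g(z+z')=g(z)+g(z')$ whenever $z,z',z+z'\in B_0$. Hence $g(z)=\lambda^Tz$ on $B_0$ for some $\lambda$. By induction on the generation, $g_j(z)=\lambda^Tz$ on all of $\mathcal A$. Conversely, each $\lambda\ne0$ gives a nonzero relation after centring. ∎

**Lemma 2.** *Every subinterval of $[-H,H]$ of length $Cm^{-k(r-1)}$ contains the value of a point of $B_k$, where $C$ does not depend on $k$.*

*Proof.* For $z\neq0$, the number $\xi^Tz$ is a nonzero algebraic integer of $\mathbb Q(2^{1/r})$. Its conjugates have modulus at most $C|z|$, and its norm is a nonzero integer. Hence $|\xi^Tz|\ge c|z|^{1-r}$.

By Dirichlet's pigeonhole argument, for each $i\ge0$ there is $z^{(i)}\ne0$ with $|z^{(i)}|\le C2^i$ and $|\xi^Tz^{(i)}|\le2^{-i(r-1)}$. The previous bound gives $|\xi^Tz^{(i)}|\ge c2^{-i(r-1)}$.

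Given $|y|\le H$, reduce it successively modulo $\xi^Tz^{(0)},\dots,\xi^Tz^{(i)}$. The integer quotients are bounded by a constant. We obtain $z$ with $|z|\le C_22^i$ and $|\xi^Tz-y|\le2^{-i(r-1)}$. Take $y$ to be the midpoint of the subinterval, and $i$ maximal with $C_22^i\le m^k$. Small $k$ are covered by enlarging $C$. ∎

**Proof of Theorem 3.** We begin with a reduction that holds for every system. Suppose that a function $f$ and a number $\alpha>0$ satisfy

$$\|f\|_{C^d}\le C,\qquad\|f-\alpha G\|^2\le C/n. \tag{A.6}$$

Put $F(\mathbf x)=c\sum_jf(x_j)$. By (4) and the uniform marginals, $EF(\mathbf X)^2\le c^2p^2\|f-\alpha G\|^2$. For small $c$, this $F$ is admissible in the definition of $b_n(\pi)$. The function $G$ is constant on $I(0)$ but not on $[0,1]$, so $\operatorname{dist}(G,\mathcal L)>0$. Therefore

$$b_n(\pi)\ge c\alpha-Cn^{-1/2}. \tag{A.7}$$

*Part (a).* Use the full system. Extend $G$ by constants outside $[0,1]$, and let $\omega$ be its modulus of continuity. An interval shorter than $\varepsilon_k/D$ contains no $I(z)$ with $z\in B_k$. So Lemma 2 gives

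$$\omega(u)\le Cm^{-k(r-1)}\qquad\text{for }u<\varepsilon_k/D. \tag{A.8}$$

Since $\log(1/\varepsilon_k)\le3A\beta^k$ and $m=\beta^\theta$, it follows that $\omega(u)\le C\{\log(e/u)\}^{-\nu}$ for $u\le1$. Put

$$h_0=n^{-1/(2d+1)},\qquad\eta_n=\max\{\omega(h_0^{1/2}),\,2Hh_0^{1/4}\},\qquad h=(\eta_n/n)^{1/(2d+1)}.$$

For large $n$ we have $h\le h_0$. Considering $u\le h_0^{1/2}$ and $u>h_0^{1/2}$ separately shows that

$$\omega(u)\le\eta_n(u/h)^{1/2}\qquad\text{for all }u\ge h. \tag{A.9}$$

Let $G_h$ be the convolution of $G$ with a fixed smooth probability density on $[-1,1]$, rescaled to $[-h,h]$. Then $|G_h^{(i)}|\le C\eta_nh^{-i}$ for $1\le i\le d_0+1$, and $|G_h|\le H\le\eta_nh^{-d}$.

These bounds give $\|G_h\|_{C^d}\le C\eta_nh^{-d}$ when $d>1$. When $d\le1$ the same holds, by the derivative bound at distances below $h$ and by (A.9) at larger distances. Since $G$ is monotone,

$$\|G_h-G\|^2\le\sup|G_h-G|\int|G_h-G|\le2H\eta_nh .$$

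Thus (A.6) holds with $f=\alpha G_h$ and

$$\alpha=h^d/\eta_n=n^{-d/(2d+1)}\eta_n^{-(d+1)/(2d+1)}.$$

As $\eta_n\le C(\log n)^{-\nu}$, part (a) follows from (A.7) and Lemma 1.

*Part (b).* We build a system in stages, starting from $B_0$. Each stage adds finitely many points and produces one sample size. Constants do not depend on the stage. The idea is to create a thin set of heavy points, on which $f$ is constant, and to use their sums to follow $f$ in between.

Let $\mathcal A_0$ be the finite system built so far. Choose $l_0$ so that all its points have generation at most $l_0$ and weight at least $\varepsilon_{l_0}$. Require also that

$$\sum_{l>l_0}p(3m^l)^r\varepsilon_l\le1/n'\quad\text{for every sample size } n' \text{ produced earlier}. \tag{A.10}$$

Take a large integer $k\ge\max(\#\mathcal A_0,\beta^{l_0})$. Put $N=m^{k(r-1)}$ and $L=\lfloor\log_2N\rfloor\le Ck$. By Lemma 2, and because $0\in B_k$, there are $u_1,\dots,u_L\in B_k$ with

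$$\max(0,\,H2^{-i}-C/N)\le\xi^Tu_i\le H2^{-i}.$$

Every subset sum of the $u_i$ has its value in $[0,H]$. Comparison with binary expansions shows that these values and their negatives leave no gap longer than $\delta=Ck/N$ in $[-H,H]$.

*Heavy points.* To add a point at level $l$ means to give it generation $l_0+l$ and weight $\varepsilon_{l_0+l}$, unless it is already present.

At levels $l=1,\dots,k$, add all roundings of $\pm u_i/m^{k-l}$. These lie in $B_l$, and there are at most $Ck^2$ of them in all. If $z$ is a rounding of $y$, then every rounding of $z/m$ is a rounding of $y/m$. So parents are available among the roundings for level $l-1$, and those for level $0$ lie in $B_0$.

At levels $k+l$, for $l=1,\dots,\lceil\log_2L\rceil$, add the subset sums of at most $2^l$ of the $u_i$ whose indices lie in one residue class modulo $m$. Add their negatives too. The parents are the negatives of two shorter sums, together with $m-2$ zeros.

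Call the resulting system $\mathcal P$. Put $l_1=l_0+k+\lceil\log_2L\rceil+1$ and $h=\varepsilon_{l_1}$. All weights in $\mathcal P$ are at least $\varepsilon_{l_1-1}>h$.

Let $\Delta$ range over the gaps between consecutive values of $\mathcal P$. The terms $u_i$ with $i>l$ contribute at most $H2^{-l}$ to the value of a subset sum. The values of $\mathcal P$ can therefore be covered by $C(2^{\min(l,L)/m}+k^2)$ intervals of length $H2^{-l}$. This also bounds the number of gaps longer than $H2^{-l}$. With $\zeta=(1/m-1/d)_+$, we get

$$\sum\Delta^{1/d}\le C\sum_{l\ge0}2^{-l/d}\big(2^{\min(l,L)/m}+k^2\big)\le Ck^2N^\zeta. \tag{A.11}$$

*Light points.* Fix a smooth increasing bijection $S$ of $[0,1]$ whose derivatives all vanish at both ends. Consider consecutive values $y<y+\Delta$ of $\mathcal P$, and put $\ell=h\{\Delta/(2H)\}^{1/d}\le h$.

Let $y_1<\dots<y_q$ be the values in $(y,y+\Delta)$ of subset sums of the $u_i$ and their negatives, and put $y_0=y$. Add the corresponding points with generation $l_1$ and weights

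$$\ell\Big\{S^{-1}\Big(\frac{y_i-y}\Delta\Big)-S^{-1}\Big(\frac{y_{i-1}-y}\Delta\Big)\Big\}\in(0,h],\qquad 1\le i\le q.$$

Splitting a sum by residue classes and changing signs provides $m$ parents in $\mathcal P$. Doing this in every gap completes the stage.

*The smooth function.* Let $G_*$ and $D_*$ be the quantile function and total mass of the finite system just obtained. Then $1\le D_*\le C$. The light points are not parents of any point in this system, so their intervals have length exactly $w(z)/D_*$.

For each gap, let $x_0$ be the right end of the interval on which $G_*=y$. Define

$$\phi(x)=y+\Delta\,S\{D_*(x-x_0)/\ell\},\qquad x_0\le x\le x_0+\ell/D_* .$$

This transition covers the intervals of the light points of the gap. It ends within the interval on which $G_*=y+\Delta$, because that interval has length at least $h/D_*$. The transitions therefore do not overlap. Put $\phi=G_*$ elsewhere. By the choice of weights, $|\phi-G_*|\le\delta$ on every transition.

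Put $\alpha=h^d$ and $f=\alpha\phi$. Since $\alpha\Delta=2H\ell^d$, on a transition we have $|f^{(i)}|\le C\ell^{d-i}$ for $1\le i\le d_0+1$. These derivatives vanish off the transitions. As $d_0\ge1$, it follows that $\|f\|_{C^d}\le C$. By (A.11),

$$\|f-\alpha G_*\|^2\le\alpha^2\delta^2\sum\ell\le Ch^{2d+1}k^4N^{\zeta-2}.$$

The sample size of this stage is $n=\lfloor h^{-2d-1}k^{-4}N^{2-\zeta}\rfloor$, so the right side is at most $C/n$.

*Conclusion.* Take the union of all stages, to which Lemma 1 applies. By (A.10), the stages after the present one add mass at most $1/n$. The laws with quantile functions $G$ and $G_*$ are thus within $1/n$ in total variation, and both are supported on $[-H,H]$. Hence $\int|G-G_*|\le2H/n$ and $\|G-G_*\|^2\le4H^2/n$. So (A.6) holds with

$$\alpha\ge c\,n^{-d/(2d+1)}\big(N^{2-\zeta}/k^4\big)^{d/(2d+1)}.$$

Finally, $\log n\asymp\beta^{l_1}$ and $\beta^k\le\beta^{l_1}\le\beta^kk^C$. It follows that $k\le C\log\log n$ and

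$$N=(\beta^k)^\nu\ge(\log n)^\nu(\log\log n)^{-C}.$$

Since $d(2-\zeta)=2d-(d/m-1)_+$, part (b) follows from (A.7).

*Part (c).* Use the full system with $r=2$, but replace (3) by a decreasing positive sequence chosen recursively. Put $\varepsilon_0=1$ and $D_0=3^{2p}+1$, and require

$$p(3m^l)^2\varepsilon_l\max\big[1,\Phi\{(D_0/\varepsilon_{l-1})^m\}\big]\le2^{-l}.$$

Then $D\le D_0$, and (A.5) gives $E\Phi\{\pi(\mathbf X)\}<\infty$. Inequality (A.8) still holds, so $G$ is continuous and $\eta_n\to0$. The construction in part (a) now gives (A.6) with $n^{d/(2d+1)}\alpha\to\infty$. An application of (A.7) completes the proof. ∎
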